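\documentclass[final,1p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\biboptions{numbers,sort&compress}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Sgn}{Sgn}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}

\begin{document}
\begin{frontmatter}

\title{Exact thresholds separating fractional from integer order linear control of integrating plants with saturation and dead zone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines when linear feedback can control an integrating plant through an actuator with saturation and dead zone. The plant is a single-input single-output linear system with arbitrary Caputo orders in $(0,1]$. Its only characteristic root in the closed right half plane is the origin, where it has no zero and behaves like $s^{-\gamma}$. The controller is a proper quotient of fractional polynomials acting on the tracking error, to which stable state feedback may be added. It must keep the state and the control signal bounded for every initial state, bounded reference and small input disturbance. It must also remove the error whenever the reference and the disturbance converge. Such a controller exists if and only if $\gamma<2$, whereas an integer order one, of any dimension, exists if and only if $\gamma<1$. Hence for $1\le\gamma<2$, a range that contains the ordinary integrator, one fractional integrator achieves what no integer order controller of this form can. The proof also extends Fuller's theorem on saturated linear feedback to chains of every real total order greater than two.
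\end{abstract}

\end{frontmatter}

\section{Introduction}\label{S1}

Saturation and dead zone place opposite demands on a feedback loop. A dead zone blocks small commands, so exact tracking calls for integral action. Saturation lowers the effective gain at large amplitude, where the phase lag of integral action can turn a transient into a growing oscillation. An integer order controller can add this lag only in multiples of $\pi/2$.

Fractional order controllers \cite{Podlubny} are free of that restriction, and their supposed superiority is a main motive for the study of fractional order systems (FOS). However, they can be approximated by rational controllers on any finite frequency band \cite{Oustaloup}. A comparison with one PID design therefore does not show that fractional order is ever needed. For that, one needs a task that a fractional controller performs and that integer order linear controllers of all dimensions fail.

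Several authors have studied FOS with nonsmooth inputs. Machado \cite{Machado} reports better performance of fractional controllers in the presence of saturation and dead zone. Lim, Oh and Ahn \cite{Lim} estimate regions of attraction of saturated linear FOS. Mousavi and Tavazoei \cite{Mousavi} carry absolute stability criteria over to fractional Lur'e systems. Maione \cite{Maione} uses describing functions to avoid limit cycles caused by a dead zone. Sheng, Wei, Cheng and Wang \cite{Sheng}, whose paper is the starting point of this one, ask for global boundedness and asymptotic tracking of incommensurate FOS under saturation, dead zone and bounded disturbance together. Their Lyapunov argument concerns the tracking error shifted by the state of an auxiliary system. It does not bound that state, and so it does not decide when the goal is attainable.

More is known for integer orders. Logemann, Ryan and Townley \cite{LRT} show that low-gain integral control of a stable plant works through a monotone Lipschitz actuator; see also \cite{FLR}. Fuller \cite{Fuller} proves that saturated linear feedback cannot globally stabilize three or more integrators; see also \cite{SY}. Shi and Saberi \cite{Shi} show that the double integrator under saturated linear feedback is not input-to-state stable, even for arbitrarily small disturbances. These works leave three questions open.
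\begin{itemize}
\item For which orders can linear feedback give global boundedness and exact regulation through such an actuator?
\item Can a fractional controller do so when no integer order linear controller can?
\item What becomes of Fuller's theorem at noninteger total orders?
\end{itemize}

This paper answers them for the integrating linear plants and the linear controllers specified in Section~\ref{S2}. The deciding quantity is the type $\nu$ of the loop, that is, the exponent in its low frequency behaviour $cs^{-\nu}$. Suppose that $c>0$, that the controller does not vanish at $s=0$, and that it has no other pole in the closed right half plane. First, for error feedback with $\nu<2$, the signals are bounded under all disturbances below a margin that depends only on $\nu$ and the saturation levels. Second, for $\nu=2$, arbitrarily small disturbances can sustain an unbounded motion. Third, for $\nu>2$, a large bounded reference causes divergence with no disturbance at all. Exact regulation forces $\nu$ to exceed the type $\gamma$ of the plant, and an integer order controller must then have $\nu\ge\gamma+1$. Together with a convergence theorem, this gives the exact thresholds $\gamma<2$ and $\gamma<1$ of Theorem~\ref{T4}. We know of no earlier separation of this kind.

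Section~\ref{S2} formulates the problem and proves three lemmas. Section~\ref{S3} contains the main results. Two examples are worked out in Section~\ref{S4}, and Section~\ref{S5} concludes.

\section{Preliminaries}\label{S2}

Consider the single-input single-output plant
\begin{equation}\label{plant}
\mathscr D^{\alpha_i}x_i=\big[Ax+B(u+d)\big]_i\quad(i=1,\dots,n),\qquad y=Cx,\qquad u=N(v),
\end{equation}
with $x(0)=x_0$, orders $0<\alpha_i\le1$, command $v$ and disturbance $d$. Here $\mathscr D^\alpha$ is the Caputo derivative. Thus $\mathscr D^\alpha z=f$ means $z=z(0)+I^\alpha f$, where
\[
I^\alpha f(t)=\frac1{\Gamma(\alpha)}\int_0^t(t-\tau)^{\alpha-1}f(\tau)\dd\tau .
\]
The actuator $N$ is nondecreasing and has Lipschitz constant $m$. It satisfies $N(0)=0$ and has finite limits $U_-<0<U_+$ at $-\infty$ and $+\infty$. It \emph{has a dead zone} if it vanishes near $0$. The asymmetric actuator of \cite{Sheng} is an example. Put $U=\min(U_+,-U_-)$ and $p=u+d$. Let $\Sgn z$ equal $U_+$ for $z>0$, $U_-$ for $z<0$, and $[U_-,U_+]$ for $z=0$.

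Write $\Lambda(s)=\operatorname{diag}(s^{\alpha_i})$, with principal branches, and
\[
\chi(s)=\det(\Lambda(s)-A),\qquad \Delta(s)=\det\begin{pmatrix}\Lambda(s)-A&-B\\ C&0\end{pmatrix}.
\]
The following assumptions hold throughout.

\medskip
\noindent\textbf{Assumption 1.} \textit{$\chi(0)=0$, and $\chi$ has no other zero in $\re s\ge0$.}

\noindent\textbf{Assumption 2.} \textit{$\Delta(0)\ne0$, that is, the plant has no zero at the origin.}
\medskip

The \emph{type} $\gamma>0$ of the plant is the least exponent occurring in $\chi$. A chain of fractional integrators has $\gamma=\sum\alpha_i$. An ordinary integrator or a position servo $1/(s(s+1))$ has $\gamma=1$. Assumption 2 always holds for linear strict-feedback plants with $y=x_1$, for which $\Delta$ is a nonzero constant.

Let $\mathcal F$ be the field of quotients of finite sums $\sum a_js^{b_j}$ with real $a_j,b_j$. Each nonzero $F\in\mathcal F$ satisfies
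\[
F(s)=cs^{-\nu}\big(1+O(|s|^\eta)\big),\qquad s\to0,
\]
for some $c\ne0$, $\nu\in\R$ and $\eta>0$. We call $\nu$ the \emph{type} of $F$, and give the zero function type $-\infty$. The function $F$ is \emph{proper} if it is bounded at infinity. It is \emph{regular} if it is proper and has no pole in $\{\re s\ge0\}\setminus\{0\}$. It is \emph{stable} if it is regular and of type at most $0$. The same letter denotes the causal convolution operator with transfer function $F$. Signals on $[0,\infty)$ are extended by zero, and a hat denotes the Laplace transform.

The controllers considered are
\begin{equation}\label{ctrl}
v=K(r-y)+Jx,
\end{equation}
where $r$ is the reference, $K\in\mathcal F$ is proper but possibly unstable, and $J$ is a row of stable functions. The controller is \emph{of integer order} if $K$ is rational. The closed loop is a Volterra equation with a locally integrable kernel and a Lipschitz nonlinearity. Hence it has a unique continuous solution on $[0,\infty)$ for continuous $r$ and $d$.

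A controller is \emph{admissible with margin $D>0$} if the following hold for every $x_0$, every bounded continuous $r$ and every continuous $d$ with $|d|\le D$:
\begin{itemize}
\item[(P1)] $x$ and $v$ are bounded;
\item[(P2)] $y(t)-r(t)\to0$ whenever $r(t)$ and $d(t)$ converge as $t\to\infty$.
\end{itemize}
It is \emph{admissible} if it has some positive margin.

The first two lemmas are standard in nature (compare \cite{BP}). Proofs are included for the forms needed here.

\begin{lemma}\label{L1}
A regular $F$ is the Laplace transform of a point mass $F(\infty)$ at $t=0$ plus a locally integrable kernel $f$. If $F(s)=Q(s)+O(|s|^a)$ as $s\to0$, with $Q$ an ordinary polynomial and $a\in\R$, then $f(t)=O(t^{-1-a})$ as $t\to\infty$. In particular:
\begin{itemize}
\item[(a)] if $F$ is stable, then $f\in L^1$;
\item[(b)] if $F$ has type at most $-1$, then $\int_t^\infty|f|=O(t^{-1-\eta})$ for some $\eta>0$;
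\item[(c)] if $\nu>0$ and $F$ has type less than $\nu$, then $\int_0^t|f|=o(t^\nu)$.
\end{itemize}
\end{lemma}

\begin{proof}
The denominator of $F$ is dominated by a single term near $0$ and near $\infty$, so it has finitely many zeros in $|\arg s|\le3\pi/4$. Hence $F$ is holomorphic on a sector $|\arg s|\le\vartheta$, $s\ne0$, with $\vartheta>\pi/2$. Move the inversion contour to the rays $\arg s=\pm\vartheta$, joined by the arc $|s|=1/t$. This gives $f(t)=\frac1{2\pi\ii}\int e^{st}(F(s)-F(\infty))\dd s$. Since $F-F(\infty)=O(|s|^{-\eta})$ at infinity, $f(t)=O(t^{\eta-1})$ as $t\to0$. Polynomials contribute nothing to this integral, so $F(\infty)$ may be replaced by $Q$. On the sector, $|F-Q|=O(|s|^a+|s|^{a'})$ for some $a'\ge a$. Rescaling $s$ by $1/t$ gives the bound for large $t$.
\end{proof}

\begin{lemma}\label{L2}
If $F$ is regular of type $\lambda\ge0$, there are stable $X,Y$ such that $XF+Y=1$, $X$ has type $-\lambda$, and $Y$ has type less than $-\gamma$.
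\end{lemma}

\begin{proof}
Let $F\sim cs^{-\lambda}$. Put $X_0=c^{-1}s^\lambda(1+s)^{-\lceil\lambda\rceil}$ and $Y_0=1-X_0F$. Then $Y_0$ is stable and $Y_0(0)=0$. Take $Y=Y_0^j$ and $X=X_0(1+Y_0+\dots+Y_0^{j-1})$ with $j$ large.
\end{proof}

The next lemma takes the place of the invariance principle. It applies to bounded signals with an infinite past and assumes no finite energy. The arrow $\rightharpoonup$ denotes weak-$*$ convergence in $L^\infty$.

\begin{lemma}\label{L3}
Let $S$ be stable and let $P$ be regular of type less than $1$. Suppose that $S$ and $Z=PS$ have type at most $-1$, and that $S(\ii\omega)\ne0$ and $\re P(\ii\omega)>0$ for all real $\omega\ne0$. Let $\xi\in L^\infty(\R)$ satisfy
\[
\int_a^0(S\xi)(Z\xi)\dd t\le E(a),\qquad a<0.
\]
Assume that $E$ is bounded, and that $E(a_j)\to0$ whenever $a_j\to-\infty$ and $\xi(a_j+\cdot)$ converges weak-$*$ to a constant. Then $S\xi=0$ almost everywhere on $(-\infty,0)$.
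\end{lemma}

\begin{proof}
Let $\mathcal T$ be the set of functions whose Fourier transform is smooth and compactly supported in $\R\setminus\{0\}$. A bounded $\zeta$ with $\phi*\zeta=0$ for all $\phi\in\mathcal T$ has spectrum in $\{0\}$, so it is constant. Since $S$ maps $\mathcal T$ onto itself,
\begin{equation}\label{spec}
\phi*S\zeta=0\ \text{ for all }\phi\in\mathcal T\quad\Longrightarrow\quad\zeta\text{ is constant}.
\end{equation}

Choose $a_j\to-\infty$ with $\xi(a_j+\cdot)\rightharpoonup\xi_\infty$. For a constant $\xi_*$, put
\[
\xi_j=(\xi-\xi_*)1_{(a_j,0)},\qquad q_j=1_{(a_j,0)}S\xi_j,\qquad q=1_{(-\infty,0)}S\xi .
\]
Both $S$ and $Z$ annihilate constants. On $(a_j,0)$, the differences $S\xi-S\xi_j$ and $Z\xi-Z\xi_j$ are therefore the responses to $(\xi-\xi_*)1_{(-\infty,a_j)}$. By Lemma~\ref{L1}(b), their values at $a_j+t$ are $O((1+t)^{-1-\eta})$, uniformly in $j$. Thus the sum $\varepsilon_j$ of their $L^1(a_j,0)$ norms is bounded, and $q_j\to q$ boundedly almost everywhere. If $\xi_\infty\equiv\xi_*$, these values tend to zero for each fixed $t>0$, so $\varepsilon_j\to0$ by dominated convergence.

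By causality, $Z\xi_j=Pq_j$ on $(a_j,0)$. Apply Parseval's formula on a line $\re s=\sigma$ and let $\sigma\downarrow0$, which is allowed because $P$ has type less than $1$. We obtain
\[
\frac1{2\pi}\int_\R\re P(\ii\omega)\,|\hat q_j(\ii\omega)|^2\dd\omega=\int_{a_j}^0(S\xi_j)(Z\xi_j)\dd t\le E(a_j)+O(\varepsilon_j).
\]
For $\phi\in\mathcal T$, the function $\re P$ has a positive lower bound on the spectrum of $\phi$. Fatou's lemma then gives
\begin{equation}\label{fatou}
\|\phi*q\|_2^2\le c_\phi\liminf_{j\to\infty}\big[E(a_j)+O(\varepsilon_j)\big].
\end{equation}

First take $\xi_*=0$. Then $\phi*q$ is square integrable and uniformly continuous, so it vanishes at $-\infty$. Hence $\phi*S\xi_\infty=0$, and $\xi_\infty$ is constant by \eqref{spec}. Now take $\xi_*=\xi_\infty$. The right side of \eqref{fatou} is zero, so $q$ is constant. Since $q=0$ for $t>0$, it vanishes identically.
\end{proof}

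\section{Main Results}\label{S3}

The loop is first split into a fractional integrator and a remainder of lower type. Types below two and types at least two are then treated separately, and the results are combined.

\subsection{Loop decomposition}\label{S31}

Put $H=(\Lambda-A)^{-1}B$ and $H_0=(\Lambda-A)^{-1}\Lambda$, and regard $x_0$ as a constant signal on $[0,\infty)$. Then
\[
x=Hp+H_0x_0,\qquad G:=CH=\Delta/\chi\sim gs^{-\gamma}\quad(s\to0),\qquad g\ne0 .
\]
The entries of $H$ are regular, vanish at infinity and have type at most $\gamma$. Those of $H_0$ are regular of type less than $\gamma$.

We call the controller \eqref{ctrl} \emph{regular} if $K$ is regular, $K\sim ks^{-\lambda}$ with $k\ne0$ and $\lambda\ge0$, and $JH$ has type less than $\gamma+\lambda$. The last condition is automatic if $\lambda>0$ or $J=0$. For such a controller, set
\[
\nu=\gamma+\lambda,\qquad c=kg,\qquad L=KG-JH=cs^{-\nu}+\tilde L .
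\]
The closed loop becomes
\begin{equation}\label{loop}
v=-cI^\nu p-\tilde Lp+Kr-(KC-J)H_0x_0 .
\end{equation}
The transfer functions in the last three terms are regular of type less than $\nu$.

When $J=0$, a bound on $v$, $p$, $r$ and $x_0$ gives a bound on $x$. Indeed, Lemma~\ref{L2} with $F=K$ yields
\begin{equation}\label{err}
r-y=Xv+Yr-YGp-YCH_0x_0 .
\end{equation}
All four transfer functions are stable, so $y$ is bounded. Next apply Cramer's rule to
\[
(\Lambda-A)\hat x-B\hat p=\Lambda x_0/s,\qquad C\hat x=\hat y .
\]
It shows that $Fx$ is bounded for $F=\Delta(s)(1+s)^{-j}$ and a large integer $j$. This $F$ has type $0$. With the corresponding pair $X',Y'$ of Lemma~\ref{L2}, the signal $x=X'Fx+Y'Hp+Y'H_0x_0$ is bounded.

\subsection{Loops of type less than two}

\begin{theorem}\label{T1}
There are numbers $D_\nu\in(0,U]$, for $0<\nu<2$, which depend only on $\nu$ and $U_\pm$, satisfy
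\[
D_\nu=U\quad(\nu\le1),\qquad\lim_{\nu\downarrow1}D_\nu=U,
\]
and have the following property. Let the controller be regular with $J=0$, $c>0$ and $\nu<2$. For every $0\le D<D_\nu$ and $\rho>0$ there is $M$ such that $|x(t)|+|v(t)|\le M$ for all $t\ge0$, whenever $|x_0|,\|r\|_\infty,\|d\|_\infty\le\rho$ and $|d(t)|\le D$ for $t\ge\rho$.
\end{theorem}

\begin{proof}
We rescale a hypothetical large solution and exclude its limit, as in the blow-up method of Gidas and Spruck \cite{GS}. The functions $T_\nu=1/(1+s^\nu)$ and $S_\nu=1-T_\nu$ are stable for $0<\nu<2$. A \emph{$(\nu,D)$-profile} is a triple $(z,u,d)$ on $(-\infty,0]$, with $z$ continuous, such that
\begin{equation}\label{prof}
z=T_\nu(z-u-d),\qquad |z|\le|z(0)|=1,\qquad u\in\Sgn z\ \text{ and }\ |d|\le D\ \text{ a.e.}
\end{equation}

\noindent Step 1. \textit{If the bound fails for some $D$, a $(\nu,D)$-profile exists.}
By Section~\ref{S31}, the bound then fails for $v$. So there are solutions $v_j$ and times $t_j$ with
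\[
|v_j(t_j)|=\max_{[0,t_j]}|v_j|=:c\ell_j^\nu\to\infty .
\]
For $t\le0$ put $z_j(t)=v_j(t_j+\ell_jt)/(c\ell_j^\nu)$. Let $u_j(t)$ and $d_j(t)$ be the input and the disturbance at time $t_j+\ell_jt$.

Let $F$ be regular of type less than $\nu$. Then $F=(1+s^{-\nu'})F_1$ with $F_1$ stable, for some $\nu'\in(0,\nu)$. Hence
\[
\ell^{-\nu}S_\nu(s)F(s/\ell)=\big[\ell^{-\nu}S_\nu(s)+\ell^{\nu'-\nu}s^{-\nu'}S_\nu(s)\big]F_1(s/\ell).
\]
The norm of this operator on $L^\infty$ tends to zero as $\ell\to\infty$, because $s^{-\nu'}S_\nu$ is stable and dilation preserves the norm of $F_1$. Rescaling \eqref{loop} and applying $S_\nu$ therefore gives
\[
z_j=T_\nu(z_j-u_j-d_j)+o(1)\qquad\text{uniformly on }(-\infty,0].
\]
The first term is equicontinuous, since $T_\nu$ has an $L^1$ kernel. Along a subsequence, $z_j\to z$ locally uniformly, $u_j\rightharpoonup u$ and $d_j\rightharpoonup d$. Where $z\ne0$, the command tends to infinity with the sign of $z$, so $u\in\Sgn z$. Also $|d_j|\le D$ outside an interval of length $\rho/\ell_j$. Thus \eqref{prof} holds.

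\medskip
\noindent Step 2. \textit{There is no profile with $\nu\le1$ and $D<U$.}
For $\nu\le1$, the kernel $t^{\nu-1}E_{\nu,\nu}(-t^\nu)$ of $T_\nu$ is nonnegative \cite{GKMR} and has integral one. Multiply $S_\nu z=-T_\nu(u+d)$ by the stable function $h^\nu(1+s^\nu)/(1+h^\nu s^\nu)$, where $h>0$. This gives
\[
z-T_\nu(hs)z=-h^\nu T_\nu(hs)(u+d).
\]
Suppose $z(0)=1$. At $t=0$ the left side is nonnegative. The right side is negative for small $h$, because $u+d\ge U-D>0$ near $t=0$. The case $z(0)=-1$ is symmetric.

\medskip
\noindent Step 3. \textit{There is no profile with $1<\nu<2$ and $D=0$.}
Put $\xi=z-u$, extended by zero to $t>0$. Take $S=S_\nu$ and $P=s^{1-\nu}$, so that $Z=sT_\nu$. On $(-\infty,0)$ we have $z=T_\nu\xi$, $S\xi=-u$ and $Z\xi=z'$. Let $\Phi(z)=\max(U_+z,U_-z)\ge0$. Then
\[
\int_a^0(S\xi)(Z\xi)\dd t=\Phi(z(a))-\Phi(z(0))\le\Phi(z(a))=:E(a).
\]
Suppose that $a_j\to-\infty$ and $\xi(a_j+\cdot)\rightharpoonup\xi_*$, a constant. Then $z(a_j+\cdot)\to\xi_*$ locally uniformly, and $u(a_j+\cdot)\rightharpoonup0$. Since $u\in\Sgn z$, this forces $\xi_*=0$, so $E(a_j)\to0$. Lemma~\ref{L3} gives $u=0$, which contradicts $|z(0)|=1$.

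\medskip
\noindent Step 4. \textit{The margin.}
For $T_\nu$, the estimates in Lemma~\ref{L1} are uniform when $\nu$ ranges over a compact subset of $(0,2)$. So its kernel depends continuously on $\nu$ in $L^1$. The compactness argument of Step 1 then shows that the pairs $(\nu,D)$ having a profile form a closed subset of $(0,2)\times[0,\infty)$. Let $D_\nu$ be the supremum of the $D<U$ for which there is no profile. A profile for $D$ is also one for every larger value, so none exists for $D<D_\nu$. Step 2 gives $D_\nu=U$ for $\nu\le1$. Closedness and Step 3 give $D_\nu>0$. Closedness and Step 2 give $D_\nu\to U$ as $\nu\downarrow1$.
\end{proof}

Convergence follows from an additional frequency condition, which uses a multiplier of Zames--Falb type \cite{ZF}.

\begin{theorem}\label{T2}
Let the controller be regular with $J=0$, $c>0$, $\lambda>0$ and $1\le\nu<2$. Suppose that for some $a>0$
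\begin{equation}\label{freq}
\re\left[\frac{\ii\omega}{\ii\omega+a}\big(1+mL(\ii\omega)\big)\right]>0\qquad\text{for all real }\omega\ne0 .
\end{equation}
If $r$ converges and $d(t)\to d_\infty\in(-U_+,-U_-)$, then for every $x_0$ the signals $x,v$ are bounded and $y(t)-r(t)\to0$.
\end{theorem}

\begin{proof}
Put $N_\infty=N+d_\infty$. The proof of Theorem~\ref{T1} does not use $N(0)=0$. It therefore applies to the actuator $N_\infty$ with disturbance $d-d_\infty\to0$, and gives boundedness.

Let $Z=s/(s+a)$ and $P=Z(1+mL)$. In the closed right half plane, $P\sim(mc/a)s^{1-\nu}$ has positive real part near $0$, and $P\to1$ at infinity. By \eqref{freq} and the minimum principle, $\re P>0$ on $\{\re s\ge0\}\setminus\{0\}$. Hence $S=1/(1+mL)=Z/P$ is stable of type $-\nu$, and $S,P$ are as required in Lemma~\ref{L3}. With $\xi=v-p/m$, equation \eqref{loop} reads
\[
v=(1-S)\xi+SKr-SKCH_0x_0 .
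\]
The last two terms tend to zero, since $SK$ and $SKCH_0$ are stable and vanish at $s=0$. The operator $1-S$ has an $L^1$ kernel. So every sequence $t_j\to\infty$ has a subsequence along which $v(t_j+\cdot)$ converges locally uniformly to a bounded function $\bar v$ on $\R$. Let $\psi(w)=w-N_\infty(w)/m$ and $\bar\xi=\psi(\bar v)$. In the limit,
\[
\bar v=(1-S)\bar\xi,\qquad S\bar\xi=-N_\infty(\bar v)/m .
\]

The function $\psi$ is nondecreasing. Choose a zero $w_0$ of $N_\infty$ and put $\Psi(w)=\int_{w_0}^wN_\infty\dd\psi$. Then $\Psi\ge0$, $\Psi$ vanishes at every zero of $N_\infty$, and
\[
\Psi(w)-\Psi(w')\le N_\infty(w)\big[\psi(w)-\psi(w')\big].
\]
Take $w=\bar v(t)$ and $w'=\bar v(t-\tau)$, and integrate against $ae^{-a\tau}\dd\tau$ over $\tau>0$. With $\Theta=(1-Z)\Psi(\bar v)\ge0$, this gives $\Theta'/a\le N_\infty(\bar v)\,Z\bar\xi$. Consequently
\[
\int_b^0(S\bar\xi)(Z\bar\xi)\dd t\le\frac{\Theta(b)}{ma},\qquad b<0 .
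\]
Suppose $\bar\xi(b_j+\cdot)\rightharpoonup\xi_*$, a constant. Then $\bar v(b_j+\cdot)\to\xi_*$ pointwise and $S\bar\xi(b_j+\cdot)\rightharpoonup0$. Thus $N_\infty(\xi_*)=0$, and so $\Theta(b_j)\to0$.

Lemma~\ref{L3}, applied to all translates of $\bar\xi$, now gives $S\bar\xi=0$ on $\R$. Hence $N_\infty(\bar v)=0$, and $\bar v=\bar\xi$ is constant by \eqref{spec}. In \eqref{err}, all four transfer functions are stable and vanish at $s=0$; for $X$ this uses $\lambda>0$. The translates by $t_j$ of all four inputs converge boundedly to constants. Therefore $r(t_j)-y(t_j)\to0$. Since the original sequence was arbitrary, the theorem follows.
\end{proof}

\subsection{Loops of type at least two}

Fix $\nu\ge2$ and an integer $0\le l<\nu$. Let $D=0$ if $\nu>2$, and let $0<D<U$ if $\nu=2$. Put $\kappa=\lceil\nu\rceil-1$ and $\mu=\nu-\kappa\in(0,1]$. For $\varepsilon\ge0$, an \emph{$\varepsilon$-solution} is a function
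\[
z(t)=\theta t^l-I^\nu(u+d)(t),\qquad t\ge0,
\]
with $0\le\theta\le1$ and measurable $u\in[U_-,U_+]$, $|d|\le D$, such that for almost all $t\ge\varepsilon$
\begin{equation}\label{eps}
|u-\Sgn z|\le\varepsilon\ \text{ if }|z|>\varepsilon t^\nu,\qquad d=-D\sgn z'\ \text{ if }|z'|>\varepsilon t^{\nu-1}.
\end{equation}
Such a function is of class $C^\kappa$. Its derivative $z^{(\kappa)}=\text{const}-I^\mu(u+d)$ is $\mu$-H\"older, with a constant that depends only on $\nu$, $U_\pm$ and $D$. Define
\[
W_z(t)=\max_{\pm}\ \min_{0\le i\le\kappa}\ \pm t^{i-\nu}z^{(i)}(t).
\]
The sign pattern in the next lemma is familiar from monotone cyclic feedback systems \cite{MS}. Here it must be preserved in the presence of memory, and the growth estimate must not depend on the past input.

\begin{lemma}\label{L4}
There is $\delta>0$, depending only on $\nu$, $U_\pm$ and $D$, with the following property. Let $z$ be a $0$-solution. Suppose that at some $a\ge0$ the numbers $z(a),\dots,z^{(\kappa)}(a)$ are all nonnegative or all nonpositive, and are not all zero. Then $\limsup_{t\to\infty}W_z(t)>\delta$.
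\end{lemma}

\begin{proof}
The positive constants $c_1,c_2,\dots$ below depend only on $\nu$, $U_\pm$ and $D$. Assume that the signs at $a$ are nonnegative; the other case is symmetric. Then $z>0$ on a maximal interval $(a,b)$. Steps 1 and 2 treat $\nu>2$, so that $\kappa\ge2$ and $d=0$.

\medskip
\noindent Step 1. \textit{The sign pattern is reproduced.}
Let $\varphi(t)=t^{\mu-1}/\Gamma(\mu)$, which is nonincreasing. Since $u=U_+$ on $(a,b)$, differentiating $I^\mu u$ there gives
\begin{equation}\label{w}
w(t):=-z^{(\kappa+1)}(t)=U_+\varphi(t)+\int_0^a\big(U_+-u(\tau)\big)\,|\varphi'(t-\tau)|\dd\tau .
\end{equation}
Whatever the past input was, it follows that
\begin{equation}\label{wb}
U\varphi(t)\le w(t)\le(U_+-U_-)\,\varphi(t-a).
\end{equation}
As $\varphi$ is not integrable at infinity, $b$ is finite. Put $h=b-a$ and $(j)_i=j(j-1)\cdots(j-i+1)$. Expand $(\kappa)_iz(b)-h^iz^{(i)}(b)$ by Taylor's formula at $a$ and use $z(b)=0$. For $1\le i\le\kappa$ we get
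\begin{equation}\label{taylor}
\begin{split}
-h^iz^{(i)}(b)={}&\sum_{j=0}^\kappa\big[(\kappa)_i-(j)_i\big]\frac{z^{(j)}(a)h^j}{j!}\\
&+\frac1{(\kappa-i)!}\int_0^h\big[h^i-(h-\tau)^i\big](h-\tau)^{\kappa-i}w(a+\tau)\dd\tau .
\end{split}
\end{equation}
Every term is nonnegative and the integral is positive. So $z'(b),\dots,z^{(\kappa)}(b)$ are all negative, and the argument repeats with the opposite sign. We obtain consecutive simple zeros $t_1<t_2<\cdots$, at each of which $z',\dots,z^{(\kappa)}$ have a common strict sign. This sign alternates.

\medskip
\noindent Step 2. \textit{The oscillation grows geometrically.}
Let $h_j=t_{j+1}-t_j$ and $\sigma_j=|z'(t_j)|$. For $j\ge2$ let $\bar h_j=\min(h_{j-1},h_j)$. Each of $z',\dots,z^{(\kappa)}$ vanishes somewhere in $[t_j,t_{j+1}]$. By \eqref{wb}, we have $|z^{(\kappa)}|\le c_1h_j^\mu$ on this interval, and hence $|z'|\le c_1h_j^{\nu-1}$. Using both intervals adjacent to $t_j$, we find
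\begin{equation}\label{upper}
\sigma_j\le c_1\bar h_j^{\nu-1}.
\end{equation}

The input takes opposite levels on these two intervals. If $\mu<1$, then \eqref{w} gives, for $0<\tau<\bar h_j$,
\[
|z^{(\kappa+1)}(t_j+\tau)|\ge(U_+-U_-)\big[\varphi(\tau)-\varphi(\tau+h_{j-1})\big]\ge c_2\tau^{\mu-1}.
\]
If $\mu=1$, the lower bound $c_2\tau^{\mu-1}$ follows from \eqref{wb}. Now use \eqref{taylor} on $[t_j,t_{j+1}]$ with $i=1$. Keep only the term containing $z'(t_j)$ and the part $\tau<\bar h_j/2$ of the integral. Since $\kappa\ge2$,
\[
\sigma_{j+1}\ge(\kappa-1)\sigma_j+c_3h_j^{\kappa-2}\bar h_j^{\mu+1}\ge\sigma_j+c_3\bar h_j^{\nu-1}\ge(1+c_3/c_1)\sigma_j .
\]
By \eqref{upper}, $t_j\ge\bar h_j\ge(\sigma_j/c_1)^{1/(\nu-1)}$. Thus $t_j\to\infty$ and
\[
\limsup_{j\to\infty}t_{j+1}/t_j\ge(1+c_3/c_1)^{1/(\nu-1)}>1 .
\]
So $h_j\ge c_4t_{j+1}$ for infinitely many $j$. For these $j$, keep only the integral in \eqref{taylor} and bound $|z^{(\kappa+1)}|$ below by $U\varphi(t_{j+1})$. This produces arbitrarily large zeros $t_*$ of $z$ at which, with a common sign,
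\begin{equation}\label{good}
\pm z^{(i)}(t_*)\ge c_5t_*^{\nu-i},\qquad 1\le i\le\kappa .
\end{equation}

\medskip
\noindent Step 3. \textit{The case $\nu=2$.}
On $(a,b)$ we have $z''\le-(U-D)$, so $b$ is finite and $z'(b)<0$. Repeating this gives simple zeros $t_j$ as before. Let $V\in\{U_+,-U_-\}$ be the value of $|u|$ on $(t_j,t_{j+1})$. By \eqref{eps}, $|z''|=V-D$ while $|z|$ increases, and $|z''|=V+D$ while it decreases. Hence
\[
\sigma_{j+1}^2=\frac{V+D}{V-D}\,\sigma_j^2,\qquad h_j\le\frac{2\sigma_{j+1}}{U-D}.
\]
Summing a geometric series gives $t_j\le t_1+c_6\sigma_j$. Also $t_j\to\infty$, because $\sigma_j\to\infty$ and $z''$ is bounded. So \eqref{good} holds at all large zeros.

\medskip
\noindent Step 4. \textit{Conclusion.}
By the H\"older bound, $\pm z^{(\kappa)}\ge c_5t_*^\mu/2$ on $[t_*,(1+c_7)t_*]$ for a suitable $c_7$. All the functions $\pm z^{(i)}$ with $i<\kappa$ therefore increase on this interval, and $\pm z((1+c_7)t_*)\ge c_5c_7t_*^\nu$. Thus $W_z((1+c_7)t_*)\ge c_8$. Take $\delta=c_8/2$.
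\end{proof}

\begin{theorem}\label{T3}
Let the controller be regular. Let $x_0=0$ and $r(t)=R(1+t)^{-\beta}$, where $\beta=\lambda-\lfloor\lambda\rfloor$; this is a step when $\lambda$ is an integer. For all sufficiently large $|R|$,
\begin{equation}\label{escape}
\limsup_{t\to\infty}t^{-\gamma}|y(t)|>0
\end{equation}
in each of the following cases:
\begin{itemize}
\item[(i)] $c<0$ and $d=0$;
\item[(ii)] $c>0$, $\nu>2$ and $d=0$;
\item[(iii)] $c>0$, $\nu=2$, and $d$ is a suitable continuous disturbance with $|d|\le D$, where $D>0$ is arbitrary and fixed before $R$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $l=\lfloor\lambda\rfloor$, and let $f$ be the response of $K$ to $(1+t)^{-\beta}$. Applying Lemma~\ref{L1} to $K-ks^{-\lambda}$ shows that
\[
t^{-l}f(t)\to f_\infty:=k\,\Gamma(1-\beta)/l!\ne0 .
\]
Equation \eqref{loop} becomes
\begin{equation}\label{loop3}
v=Rf-cI^\nu p-\tilde Lp .
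\end{equation}
By Lemma~\ref{L1}(c), $\tilde Lp=o(t^\nu)$ uniformly in $R$. After changing the signs of all signals and replacing $N(v)$ by $-N(-v)$ if necessary, we may assume $Rf_\infty>0$.

We have $v=-Ky+o(t^\nu)$ and $|Ky(t)|=O\big(t^\lambda\max_{[0,t]}|y|\big)$. It is therefore enough to prove that $\limsup t^{-\nu}|v(t)|>0$.

\medskip
\noindent Step 1. \textit{Case (i).}
Choose $v_0$ with $N(v_0)\ge U_+/2$, and $t_0$ with $f/f_\infty\ge1/2$ on $[t_0,\infty)$. If $t\ge t_0$ and $v\ge v_0$ on $(t_0,t)$, then \eqref{loop3} gives $v(t)\ge Rf_\infty/2+c_1t^\nu-c_2$, with $c_1,c_2>0$ independent of $R$. When $Rf_\infty/2-c_2>v_0$, continuity extends this inequality to all $t\ge t_0$.

\medskip
\noindent Step 2. \textit{Approximate relay solutions escape.}
Take $D=0$ in case (ii). In case (iii), decrease $D$ so that $D<U$. We claim that there is $\varepsilon>0$ such that every $\varepsilon$-solution with $\theta=1$ or with $W_z(1)\ge\delta$ satisfies $W_z(T)\ge\delta$ for some $T\ge2$.

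Otherwise there are counterexamples $z_j$ with $\varepsilon_j\to0$. Along a subsequence, $\theta_j$ converges and $u_j,d_j$ converge weak-$*$. Then $z_j\to z$ in $C^\kappa$ on compact intervals, and $z$ is a $0$-solution. It satisfies the hypothesis of Lemma~\ref{L4}, either at $a=0$ (if $\theta=1$) or at $a=1$. So $W_z(T)>\delta$ for some $T\ge2$. The same then holds for $z_j$ with $j$ large, which is a contradiction.

If $z$ is an $\varepsilon$-solution and $T\ge1$, then $z_T(t)=T^{-\nu}z(Tt)$ is also an $\varepsilon$-solution, and $W_{z_T}(t)=W_z(Tt)$. The claim can therefore be iterated. Every $\varepsilon$-solution with $\theta=1$ satisfies $\limsup t^{-\nu}|z(t)|\ge\delta$.

\medskip
\noindent Step 3. \textit{The closed loop gives such a solution.}
Define $\ell$ by $Rf_\infty\ell^l=c\ell^\nu$, so that $\ell\to\infty$ as $|R|\to\infty$. Put
\[
z(t)=t^l-I^\nu[p(\ell\,\cdot)](t).
\]
In case (iii), generate the disturbance by $d(\ell t)=-D\operatorname{sat}(\ell z'(t))$, where $\operatorname{sat}$ is the unit saturation. This is a Lipschitz Volterra feedback, so it defines a continuous signal with $|d|\le D$. By \eqref{loop3},
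\[
\sup_{t\ge\varepsilon}\ t^{-\nu}\left|\frac{v(\ell t)}{c\ell^\nu}-z(t)\right|\to0\qquad\text{as }|R|\to\infty .
\]
Take $|R|$ so large that this supremum is below $\min(\varepsilon,\delta)/2$. If $t\ge\varepsilon$ and $|z(t)|>\varepsilon t^\nu$, then $v(\ell t)$ has the sign of $z(t)$ and modulus at least $c\ell^\nu\varepsilon^{1+\nu}/2$. The first condition in \eqref{eps} thus holds for large $|R|$. The second holds as soon as $\ell\varepsilon^2\ge1$ in case (iii), and trivially in case (ii). Step 2 now gives $\limsup t^{-\nu}|v(t)|\ge c\delta/2$.
\end{proof}

The growth in \eqref{escape} is the fastest that a bounded input can produce. The theorem contains the following extension of Fuller's result \cite{Fuller} to real orders. It does not require a dead zone.

\begin{corollary}\label{C1}
Consider the chain $\mathscr D^{\alpha_i}x_i=x_{i+1}$ for $i<n$, $\mathscr D^{\alpha_n}x_n=N(v)$, with $v=-\sum k_ix_i$. If $\sum\alpha_i>2$, no choice of gains makes the origin globally attractive. If moreover $k_1\ne0$, the solution from $(R,0,\dots,0)$ is unbounded for all large $|R|$. If $\sum\alpha_i<2$, the feedback $v=-x_1$ keeps every solution bounded.
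\end{corollary}

\begin{proof}
If $k_1=0$, every point $(R,0,\dots,0)$ is an equilibrium. Otherwise take $y=x_1$, $K=k_1$ and $J=(0,-k_2,\dots,-k_n)$. This controller is regular with $\nu=\sum\alpha_i$. Subtracting $R$ from $x_1$ turns the initial offset into the step reference $-R$, so Theorem~\ref{T3} applies. The last statement follows from Theorem~\ref{T1}.
\end{proof}

\subsection{Fractional versus integer order control}

\begin{theorem}\label{T4}
Let the plant \eqref{plant} satisfy Assumptions 1 and 2 and have type $\gamma$. Suppose that $N$ has a dead zone, or else that only controllers with $J=0$ are allowed.
\begin{itemize}
\item[(a)] An admissible controller \eqref{ctrl} exists if and only if $\gamma<2$.
\item[(b)] An admissible integer order controller \eqref{ctrl} exists if and only if $\gamma<1$.
\item[(c)] If $\lambda>0$, $1\le\gamma+\lambda<2$, $kg>0$ and $|k|$ is small enough, then
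\[
v=kI^\lambda(r-y)
\]
is admissible with every margin $D<D_{\gamma+\lambda}$. If $\gamma\le1$, every margin $D<U$ is attained by a controller of this form.
\end{itemize}
\end{theorem}

\begin{proof}
\noindent Step 1. \textit{Sufficiency.}
Let $K=ks^{-\lambda}$, $J=0$ and $Z=s/(s+1)$. Then $ZL\sim kgs^{1-\nu}$ at the origin. So $\re(ZL)(\ii\omega)>0$ for $0<|\omega|\le\omega_0$, where $\omega_0$ does not depend on $|k|$. Moreover $\re Z(\ii\omega)=\omega^2/(1+\omega^2)$, and $L(\ii\omega)=O(|k|)$ uniformly on $|\omega|\ge\omega_0$. Hence \eqref{freq} holds with $a=1$ for small $|k|$. Theorems~\ref{T1} and~\ref{T2} give (P1) and (P2).

If $\gamma<1$, the choice $\lambda=1-\gamma$ gives $D_{\gamma+\lambda}=U$. If $\gamma=1$, then $D_{1+\lambda}\to U$ as $\lambda\downarrow0$. This proves (c). A suitable $\lambda$ exists whenever $\gamma<2$, and $\lambda=1$ is suitable whenever $\gamma<1$.

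\medskip
\noindent Step 2. \textit{Property (P1) forces $K$ to be regular.}
Suppose that $K$ has a pole $s_0\ne0$ with $\re s_0\ge0$. Let $\omega_1$ be its imaginary part, and take $x_0=0$, $d=0$ and $r=R\cos\omega_1t$. By (P1), the signal $\zeta=v-Jx=K(r-y)$ is bounded. Analytic continuation gives $\hat\zeta=K(\hat r-G\hat u)$ in $\re s>0$.

Let $s=s_0+\sigma$ with $\sigma\downarrow0$. Then $(\re s)|\hat\zeta(s)|$ stays bounded. The quantity $(\re s)|G(s)\hat u(s)|$ has a bound independent of $R$, because $u$ is saturated. On the other hand, $(\re s)|\hat r(s)|$ tends to a positive multiple of $|R|$. For large $|R|$ this contradicts $|K(s)|\to\infty$.

\medskip
\noindent Step 3. \textit{An admissible controller has $\lambda>0$.}
Otherwise $K$ is stable. If $N$ has a dead zone, take $x_0=0$, $d=0$ and a small constant $r\ne0$. Then $v=Kr$ stays in the dead zone and $x\equiv0$, which violates (P2).

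If instead $J=0$, take $x_0=0$, $r=0$ and $d\equiv D$. By (P2), $y\to0$, so $v\to0$ and $p\to D$. Then $s\hat y(s)=G(s)\,s\hat p(s)$ is unbounded as $s\downarrow0$. This is impossible for a bounded $y$.

\medskip
\noindent Step 4. \textit{Necessity.}
By Steps 2 and 3, an admissible controller is regular with $\lambda>0$. Theorem~\ref{T3} and (P1) then force $c>0$ and $\gamma+\lambda<2$. Hence $\gamma<2$. If $K$ is rational, $\lambda$ is an integer, so $\lambda\ge1$ and $\gamma<1$.
\end{proof}

\begin{remark}
Four points describe the reach of these results.
\begin{itemize}
\item For $J=0$ and $K$ of type $\lambda\ge0$, property (P1) holds for some $D>0$ exactly when $K$ is regular, $c>0$ and $\gamma+\lambda<2$. This follows from Theorems~\ref{T1} and~\ref{T3} and Step 2 above. Neither the size of the gains nor the stability of the unsaturated loop enters.
\item The range of margins for $\gamma\le1$ is optimal up to its endpoint. If $D>U$, a constant disturbance keeps $p$ of one sign and away from zero. Then $s\hat y(s)$ is unbounded as $s\downarrow0$, under any controller whatever.
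\item The gain in Theorem~\ref{T4}(c) depends on the actuator only through an upper bound on its slope. The controller uses neither the break points of the dead zone nor a measurement of the saturated input.
\item For $1\le\gamma<2$, no rational approximation of this controller is admissible, however high its degree. An approximation may still be adequate over a limited range of amplitudes, or when a residual error is acceptable.
\end{itemize}
\end{remark}

\section{Example Study}\label{S4}

Both examples are verified analytically. They hold for every actuator of Section~\ref{S2} that has a dead zone.

\medskip
\noindent Example 1. Consider the ordinary integrator $\dot y=N(v)+d$ with $J=0$ and
\[
K(s)=k_P+k_Is^{-\lambda},\qquad k_P\ge0,\quad k_I>0,\quad0<\lambda<1 .
\]
For $\omega>0$, the left side of \eqref{freq}, multiplied by $a^2+\omega^2$, equals
\[
\omega^2+amk_P+mk_I\omega^{-\lambda}\Big(a\cos\frac{\lambda\pi}2-\omega\sin\frac{\lambda\pi}2\Big).
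\]
This is positive if $\omega\le a\cot(\lambda\pi/2)$, and also if $\omega^{1+\lambda}\ge mk_I$. For large $a$, these two ranges cover all frequencies. Hence every such $\mathrm{PI}^\lambda$ controller is admissible with every margin below $D_{1+\lambda}$, and $D_{1+\lambda}\to U$ as $\lambda\downarrow0$. By Theorem~\ref{T4}(b), no integer order controller \eqref{ctrl} is admissible with any margin. The separation thus occurs for a plant that is not itself fractional.

\medskip
\noindent Example 2. Take the chain that underlies the simulation plant of \cite{Sheng},
\[
\mathscr D^{0.5}x_1=2x_2,\qquad\mathscr D^{0.6}x_2=-x_3,\qquad\mathscr D^{0.7}x_3=3(N(v)+d),\qquad y=x_1 .
\]
Here $G=-6s^{-1.8}$. For $v=kI^\lambda(r-y)$ with $k<0$ and $0<\lambda<0.2$, the loop transfer function is $6|k|s^{-1.8-\lambda}$. The computation of Example 1, with $k_P=0$ and exponent $0.8+\lambda$, shows that this controller is admissible for every such gain. It is not admissible for $\lambda\ge0.2$.

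A regular integer order controller with integral action gives $\nu\ge2.8$. By Theorem~\ref{T3}, every sufficiently large step then produces $\limsup t^{-1.8}|y(t)|>0$, even with no disturbance.

\section{Conclusions}\label{S5}

For integrating linear plants satisfying Assumptions 1 and 2, we have determined when a controller of the form \eqref{ctrl} can give global boundedness and exact regulation under saturation, dead zone and small disturbances. Fractional controllers can do so exactly for $\gamma<2$, and integer order controllers exactly for $\gamma<1$. Both thresholds come from one change of behaviour at loop type two, which also yields Fuller's theorem for all real total orders above two.

The impossibility statements concern linear time-invariant controllers. They do not apply to nonlinear laws such as nested saturations \cite{Teel} or anti-windup schemes. Exact tracking is proved for convergent references and disturbances. For $1<\nu<2$ the margin $D_\nu$ is obtained by compactness, and its value remains to be determined.

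\end{document}
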